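\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathcal T}
\newcommand{\RR}{\mathcal R}
\newcommand{\YY}{\mathcal Y}
\newcommand{\FF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\CN}{\mathfrak C_N}
\newcommand{\yy}{\mathbf y}
\newcommand{\eps}{\epsilon_N^\star}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{\mathrm{HS}}

\title{Chebyshev-Exact Acceleration under Finite Hessian Variation:\\ Minimax Realizations}
\author{Claude}
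\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \(N\)-step gradient methods whose residual on a fixed quadratic is the Chebyshev polynomial of \([\mu,L]\), when the Hessian seen at step \(s\) is \(H+E_s\). Pasechnyuk-Vilensky and Tak\'a\v{c} measured the linear term of the response by an \(\ell_2\) gain \(A_N\). They lowered its constant to \(2.1379\ldots\) with the sine--Jacobi method, and later proved that the best constant is \(2\). We optimize the whole response. For every even \(N\) and every \(\delta>0\),
\[
\min_{\RR}\ \sup_{\frac1N\sum_s\|E_s\|^2\le\delta^2}
\bigl\|\TT_\RR-p_N^\star(H)\bigr\|
=\eps\Bigl(T_N\Bigl(1+\frac{2\delta}{L-\mu}\Bigr)-1\Bigr).
\]
The minimum runs over all realizations, and an explicit method with constant memory attains it. For odd \(N\) the formula holds up to a factor \(\sqrt{1+1/(2N)}\) in \(\delta\). That bound comes from a three-vector recurrence which is Chebyshev exact at every step and reaches the constant \(2\) asymptotically without knowing the horizon. One method attains the right-hand side for all \(\delta\) at once if and only if \(N\) is a power of two, and this method is unique. For centered random drift of any variance \(\sigma^2\), we determine the least terminal variance within the factor \(3/2\). This gives the optimal mean-square rate: Chebyshev-exact methods can converge precisely when \(\sigma^2<2(L\mu)^{3/2}/(L+\mu)\).
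\end{abstract}

\section*{Introduction}

Let a quadratic have Hessian \(H\) with spectrum in \([\mu,L]\), and put \(\Delta=L-\mu\) and \(\eta=(L+\mu)/\Delta\). The best worst-case contraction of \(N\) fixed-coefficient gradient steps is \(\eps=1/T_N(\eta)\), and it is reached when the residual is the normalized Chebyshev polynomial \(p_N^\star\). Many methods have this residual. They query different points, so their outputs separate once the Hessian at step \(s\) becomes \(H+E_s\).

The linear part of this effect is understood. Pasechnyuk-Vilensky and Tak\'a\v{c} introduced its \(\ell_2\) gain \(A_N\) and constructed the sine--Jacobi method, for which \cite[Theorem~5.2]{PT1}
\[
A_N=(2\sqrt{c_{\sin}}+o(1))\,\frac{N^{3/2}}{\Delta}\,\eps,
\qquad 2\sqrt{c_{\sin}}\approx2.137936 .
\]
They subsequently found the minimum over all realizations \cite[Theorem~4.1]{PT4}:
\begin{equation}\label{eq:known}
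\min A_N=2\varrho_N\frac{N^{3/2}}{\Delta}\,\eps,
\qquad
\varrho_N^2=1+\mathbf 1_{N\ \mathrm{odd}}\frac{N-1}{(N+1)N^2}.
\end{equation}
Both results concern infinitesimal drift. For drift of finite size, \cite[Theorem~4.3 and Corollaries~4.4, 5.3]{PT1} bound the change of the output operator by \(\Lambda_N(\max_s\|E_s\|)\), where
\[
\Lambda_N(\delta):=\eps\Bigl(T_N\Bigl(1+\frac{2\delta}{\Delta}\Bigr)-1\Bigr)
\]
is the response to the static shift \(E_s=-\delta I\). That bound does not see how the drift is distributed in time.

We show that a suitable realization replaces the maximum by the root mean square, at all orders. For even \(N\) and every \(\delta>0\) we construct a method such that
\[
\frac1N\sum_{s=0}^{N-1}\|E_s\|^2\le\delta^2
\quad\Longrightarrow\quad
\bigl\|\TT-p_N^\star(H)\bigr\|\le\Lambda_N(\delta).
\]
The static shift shows that this is the exact minimax value. Under the same budget, the uniform bound gives only \(\Lambda_N(\sqrt N\delta)\). The even case of \eqref{eq:known} is the slope of our formula at \(\delta=0\). For even \(N\ge6\), the method that attains \eqref{eq:known} in \cite{PT4} is strictly worse than ours for all but at most \(N-1\) values of \(\delta>0\).

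Random drift obeys a different law. Let the \(E_s\) be centered with variance at most \(\sigma^2\), put \(\psi(\gamma)=\sinh^3\gamma/\cosh\gamma\), and solve \(\psi(\gamma)=(2\sigma/\Delta)^2\). The least worst-case terminal variance then lies between
\[
(\eps)^2\,\psi(N\gamma)
\qquad\text{and}\qquad
\tfrac32\,(\eps)^2\,\psi(N\gamma)
\]
for every \(N\) and every \(\sigma\). The lower bound holds for arbitrary coefficients and memory.

We prove: (1) a reduction of operator drift to scalar drift, and a concavity principle for the scalar response; (2) a finite-drift bound, sharp up to \(\sqrt{1+1/(2N)}\) in \(\delta\), for a horizon-free recurrence with three vectors; (3) the exact minimax response at every even horizon and every drift level; (4) existence and uniqueness of a method attaining \(\Lambda_N\) at all levels when \(N\) is a power of two, and nonexistence otherwise; and (5) the variance bounds above, with the resulting rate and threshold. All proofs are in the appendices, which follow the order of the sections.

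\paragraph{Related work.}
The three-term Chebyshev recurrence is classical \cite{GolubVarga}. The drift model, the gain \(A_N\), and the use of nonnegative Chebyshev coefficients to bound finite drift come from \cite{PT1}. Among two-term recurrences with positive steps and nonnegative momentum, the sine--Jacobi gain is asymptotically optimal within the factor \(1.000004\) \cite[Theorem~1.2]{PT2}. Other residual polynomials are studied for such recurrences in \cite{PT3}.

The closest work is \cite{PT4}. It identifies realizations with factorizations of the divided difference of \(T_N\). Its Balanced method attains \eqref{eq:known} by averaging Chebyshev polynomials of equal parity until the query--response products are equalized at the spectral endpoint. We use both ideas. For \(\xi=1\), the odd-indexed queries of our Section~\ref{sec:reflected} are those of the Balanced method. The results of \cite{PT4} are nonperturbative for additive errors, and of first order for Hessian variation and relative errors. What we add is balancing at a point outside the spectrum, together with a proof that the static shift is then a global worst case.

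Several ingredients have older sources. Anchoring to the initial point goes back to Halpern \cite{Halpern}; our anchor weights are negative. Exchanging queries and responses is the time reversal behind H-duality \cite{KOPR}. Lemma~\ref{lem:concave} uses the same expansion over closed walks as Kingman's convexity theorem \cite{Kingman}. The identity \(T_{2m}=2T_m^2-1\) also underlies the stepsize orderings of \cite{LF,AGZ}; we apply it without factoring the polynomial. Variance upper bounds for a Chebyshev recurrence with random matrices appear in \cite{Xu}. Our variance lower bound rests on Schur's eigenvalue inequality \cite{Schur}.

\section{Realizations and finite-drift response}
\label{sec:setting}

Fix \(0<\mu<L\) and set
\[
z(\lambda):=\eta-\frac{2\lambda}{\Delta},
\qquad
p_N^\star(\lambda):=\eps\,T_N(z(\lambda)).
\]
We write \(T_k\) and \(U_k\) for the Chebyshev polynomials of the two kinds, with the convention \(U_k=0\) for \(k<0\). Matrix norms are operator norms unless marked otherwise.

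A \emph{realization} of length \(N\) is an array of real numbers \(a_{sj}\), \(0\le j<s\le N\). It forms queries and an output by
\[
y_s=x_0-\sum_{j<s}a_{sj}\nabla f(y_j)\quad(0\le s<N),
\qquad
x_N=x_0-\sum_{j<N}a_{Nj}\nabla f(y_j).
\]
It has \emph{memory} \(m\) if it can be run while keeping \(m\) vectors between calls. Let \(X\) be a finite-dimensional Euclidean space, and let \(H=H^\top\) satisfy \(\mu I\preceq H\preceq LI\). Under drift, call \(s\) returns \((H+E_s)(y_s-x^\star)\), where \(E_s\) is an arbitrary linear operator. The output operator \(\TT_\RR\) maps \(x_0-x^\star\) to \(x_N-x^\star\). We write \(\CN\) for the \emph{final-Chebyshev-exact} realizations, those with \(\TT_\RR=p_N^\star(H)\) whenever all \(E_s\) vanish.

To first order, the block of \(E_s\) from the \(\nu\)-eigenspace of \(H\) to the \(\lambda\)-eigenspace enters \(\TT_\RR\) multiplied by a scalar \(K_s(\lambda,\nu)\). The gain of \cite{PT1} is
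\[
A_N(\RR):=\sup_{\lambda,\nu\in[\mu,L]}\Bigl(\sum_{s<N}K_s(\lambda,\nu)^2\Bigr)^{1/2}.
\]

\begin{definition}[Finite-drift response]
For \(\RR\in\CN\) and \(\delta\ge0\),
\[
R_N(\RR;\delta):=\sup\Bigl\{\bigl\|\TT_\RR-p_N^\star(H)\bigr\|:\ \frac1N\sum_{s<N}\|E_s\|^2\le\delta^2\Bigr\}.
\]
The supremum also runs over \(X\) and \(H\).
\end{definition}

\begin{theorem}[Minimax response]\label{thm:main}
For every \(N\ge1\) and \(\delta>0\),
\[
\Lambda_N(\delta)\le\inf_{\RR\in\CN}R_N(\RR;\delta)\le\Lambda_N\Bigl(\delta\sqrt{1+\tfrac1{2N}}\Bigr).
\]
If \(N\) is even, the infimum is attained and equals \(\Lambda_N(\delta)\). The same statements hold for the total error \(\|\TT_\RR\|\), with \(\eps\) added to each bound.
\end{theorem}

The theorem also covers gradient errors of norm at most \(\delta_s\|y_s-x^\star\|\). Indeed, such an error equals \(E_s(y_s-x^\star)\) for some \(E_s\) of rank at most one with \(\|E_s\|\le\delta_s\).

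\section{Query bases, positivity and concavity}
\label{sec:bases}

A \emph{query basis} is a list of real polynomials \(P_0,\ldots,P_{N-1}\) with \(\deg P_s=s\) and \(P_s(\eta)\ne0\). Since \(1,zP_0,\ldots,zP_{N-1}\) is a basis of the polynomials of degree at most \(N\), the rules
\begin{equation}\label{eq:method}
\yy(1)=x_0,\qquad
y_s=\frac{\yy(P_s)}{P_s(\eta)},\qquad
\yy(zP_s)=P_s(\eta)\Bigl(\eta y_s-\frac2\Delta\nabla f(y_s)\Bigr)
\end{equation}
recursively define a linear map \(\yy\) from these polynomials to \(X\). The output is \(x_N=\eps\,\yy(T_N)\).

To describe the errors, put \(Z:=z(H)\) and \(F_s:=-2E_s/\Delta\). Define an operator-valued linear map by
\[
\YY(1)=I,\qquad \YY(zP_s)=(Z+F_s)\,\YY(P_s).
\]
The next lemma is the correspondence of \cite[Theorem~2.1]{PT4}, in the form we need.

\begin{lemma}[Bases and realizations]\label{lem:bases}
Every query basis defines a realization in \(\CN\), and \(\TT_\RR=\eps\,\YY(T_N)\). Every realization in \(\CN\) comes from a query basis, which is unique up to rescaling each \(P_s\).
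\end{lemma}

For \(\deg P\le N\), define polynomials \(D_sP\), and the \emph{responses} \(Q_s\), by
\[
\frac{P(z)-P(\zeta)}{z-\zeta}=\sum_{s<N}(D_sP)(z)\,P_s(\zeta),
\qquad Q_s:=D_sT_N .
\]
Let \(A\) be the \(N\times N\) matrix with \(zP_s\equiv\sum_jA_{sj}P_j\) modulo \(T_N\). When the operators \(Z+F_s\) are scalars \(z_s\), we write \(\FF(z_0,\ldots,z_{N-1})\) for \(\YY(T_N)\).

\begin{lemma}[Exact expansion and determinant]\label{lem:expansion}
For \(\deg P\le N\),
\begin{equation}\label{eq:duhamel}
\YY(P)=P(Z)+\sum_{s<\deg P}(D_sP)(Z)\,F_s\,\YY(P_s).
\end{equation}
In particular \(K_s(\lambda,\nu)=-\frac2\Delta\eps\,Q_s(z(\lambda))P_s(z(\nu))\). Moreover,
\begin{gather}
\FF(z_0,\ldots,z_{N-1})=2^{N-1}\det\bigl(\diag(z_s)-A\bigr),
\qquad
\frac{\partial\FF}{\partial z_s}(z,\ldots,z)=Q_s(z)P_s(z),\label{eq:det}\\
zQ_j\equiv\sum_sA_{sj}Q_s\pmod{T_N}.\label{eq:dual}
\end{gather}
\end{lemma}

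Thus the eigenvalues of \(A\) are the zeros of \(T_N\), and its spectral radius is less than one.

Let \(\CC\) be the cone of polynomials with nonnegative coefficients in \(T_0,T_1,\ldots\). We call a query basis \emph{positive} if \(P_s\in\CC\) and \(D_sT_t\in\CC\) for all \(s<t\le N\).

\begin{proposition}[Reduction to scalar drift]\label{prop:majorant}
For a positive basis, \(\FF(1+d_0,\ldots,1+d_{N-1})\) is a polynomial in the \(d_s\) with nonnegative coefficients. With \(d_s=2\|E_s\|/\Delta\),
\[
\bigl\|\TT_\RR-p_N^\star(H)\bigr\|\le\eps\bigl(\FF(1+d_0,\ldots,1+d_{N-1})-1\bigr).
\]
Also \(A_N=\frac2\Delta\eps\bigl(\sum_sQ_s(1)^2P_s(1)^2\bigr)^{1/2}\).
\end{proposition}

It remains to maximize \(\FF\) under the drift budget. By \eqref{eq:det}, constant drift at \(z_s=\xi\) is a critical point on the budget sphere exactly when the products \(Q_s(\xi)P_s(\xi)\) are equal. The following lemma turns this local condition into a global one.

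\begin{lemma}[Concavity]\label{lem:concave}
Let \(W\) be an entrywise nonnegative \(n\times n\) matrix with spectral radius less than one. Then \(\det(\diag(z_s)-W)\) is positive on \([1,\infty)^n\), and its logarithm is concave there.
\end{lemma}

\section{The anchored recurrence and its upper bound}
\label{sec:anchored}

Fix a parameter \(\xi\ge1\) and put \(u_j:=U_{j-1}(\xi)\). Then \(u_0=0\), the sequence \(u_j\) increases, and \(u_j\ge j\). Let \(\chi_s=1\) for odd \(s\) and \(\chi_s=0\) for even \(s\). Define
\[
S_{-1}=S_0:=0,\qquad S_s:=S_{s-2}+u_sT_s\quad(s\ge1).
\]
The \emph{anchored basis} is \(P_0=1\) and \(P_s=S_s\) for \(s\ge1\). It does not depend on \(N\).

Write \(c_s=T_s(\eta)\) and \(b_s=S_s(\eta)\). The resulting method starts with
\[
y_0=x_0,\qquad x_1=y_1=x_0-\frac2{L+\mu}\nabla f(x_0),
\]
and for \(s\ge1\) it computes
\begin{equation}\label{eq:anchored}
\begin{aligned}
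x_{s+1}&=\frac{2b_s\bigl(\eta y_s-\frac2\Delta\nabla f(y_s)\bigr)-2\xi b_{s-1}y_{s-1}-\chi_sx_0}{u_sc_{s+1}},\\
y_{s+1}&=\frac{b_{s-1}y_{s-1}+u_{s+1}c_{s+1}x_{s+1}}{b_{s+1}} .
\end{aligned}
\end{equation}
Between calls it keeps only \(x_0\), \(y_{s-1}\) and \(y_s\).

\begin{theorem}[Anchored recurrence]\label{thm:anchored}
Let \(\delta\ge0\) and \(\xi=1+2\delta/\Delta\). For every \(N\ge1\), stopping \eqref{eq:anchored} at \(x_N\) gives a realization in \(\CN\) with memory three, and
\[
\sum_{s<N}\|E_s\|^2\le\frac{N^2\delta^2}{N+\frac12}
\quad\Longrightarrow\quad
\bigl\|\TT_\RR-p_N^\star(H)\bigr\|\le\Lambda_N(\delta).
\]
For \(\xi=1\) and every \(N\ge1\),
\[
A_N\le2\sqrt{1+\tfrac1{2N}}\;\frac{N^{3/2}}{\Delta}\,\eps .
\]
\end{theorem}

For two-term recurrences that are Chebyshev exact at every step, the asymptotic constant is \(4/\sqrt3\) \cite[Theorem~3.1]{PT1}. With terminal exactness only, positive steps and nonnegative momentum, it exceeds \(2.1379\) \cite[Theorems~1.1 and~1.2]{PT2}. Theorem~\ref{thm:anchored} shows that storing the initial point removes both barriers at once.

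The Balanced method attains \eqref{eq:known} exactly, with horizon-dependent coefficients and six vector slots, counting the gradient buffer. Recurrence \eqref{eq:anchored} uses four slots by that count, and it is within the factor \(1+1/(4N)\) of \eqref{eq:known} at every horizon simultaneously.

\section{The reflected method and the exact minimax response}
\label{sec:reflected}

At an even horizon, the anchored products \(Q_s(\xi)P_s(\xi)\) are equal at all even \(s\), but not in general at odd \(s\). We keep the even queries, and we use their responses, in reverse order, as the odd queries.

Let \(N\) be even. The \emph{reflected basis} is
\begin{equation}\label{eq:reflected}
P_s:=
\begin{cases}
1,&s=0,\\
S_s,&s\text{ even},\ 2\le s\le N-2,\\[2pt]
\dfrac{2U_s}{u_{N-1-s}}-\dfrac{2U_{s-2}}{u_{N+1-s}},&s\text{ odd},\ s\le N-3,\\[8pt]
U_{N-1},&s=N-1.
\end{cases}
\end{equation}

\begin{theorem}[Reflected method]\label{thm:reflected}
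Let \(N\) be even, \(\delta>0\), and \(\xi=1+2\delta/\Delta\). The reflected basis is positive, its realization \(\RR\) has memory six, and
\[
Q_s(\xi)P_s(\xi)=U_{N-1}(\xi)\qquad(0\le s<N).
\]
Moreover \(R_N(\RR;\delta)=\Lambda_N(\delta)\).
\end{theorem}

The matrix \(A\) of this basis can have negative entries, so Lemma~\ref{lem:concave} does not apply to it directly. It does apply to the two parity blocks of \(A^2\). The Cauchy--Schwarz inequality then joins the two parity classes, and this is where the \(\ell_2\) budget enters.

\section{One method for all drift levels}
\label{sec:doubling}

The reflected method is tuned to \(\delta\). When \(N=2^k\), no tuning is needed. Write \(s=\sum_is_i2^i\) in binary. The \emph{doubling basis} is
\[
P_s:=\prod_{i:\,s_i=1}T_{2^i}.
\]
Its realization evaluates \(T_{2m}=2T_m^2-1\) recursively, with one call at each leaf of the recursion and one stored vector at each level.

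\begin{theorem}[Doubling method]\label{thm:doubling}
Let \(N=2^k\). The doubling realization has memory \(k+1\), and every drift satisfies
\[
\bigl\|\TT_\RR-p_N^\star(H)\bigr\|\le\Lambda_N\Bigl(\frac1N\sum_{s<N}\|E_s\|\Bigr).
\]
In particular \(R_N(\RR;\delta)=\Lambda_N(\delta)\) for all \(\delta\ge0\).
\end{theorem}

The bound involves only the mean of the norms. Hence this single method is minimax for every \(\ell_p\) budget, \(1\le p\le\infty\), at every level. No other method has this property.

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let \(\RR\in\CN\), and suppose that \(R_N(\RR;\delta)=\Lambda_N(\delta)\) for \(N\) distinct values \(\delta>0\). Then \(N\) is a power of two and \(\RR\) is the doubling realization.
\end{theorem}

For even \(N\ge6\), the cubic query of the Balanced method is a multiple of \(T_1+\frac{N-2}{N}(T_3-T_1)\) \cite[Eqs.~(20)--(21)]{PT4}, and so it is not a multiple of \(T_1T_2\). The cubic query of the sine--Jacobi method is not a multiple of \(z\) times its quadratic query, because its Jacobi links are positive. Neither method is therefore the doubling realization. Each has a strictly larger response than the reflected method for all but at most \(N-1\) values of \(\delta>0\).

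The next corollary replaces the largest query distance in \cite[Corollary~5.4]{PT1} by an average.

\begin{corollary}[Objectives with Lipschitz Hessian]\label{cor:lipschitz}
Let \(f\) have a \(\rho\)-Lipschitz Hessian on \(X\), with \(\rho>0\), \(\nabla f(x^\star)=0\) and \(\mu I\preceq\nabla^2f(x^\star)\preceq LI\). Let \(r>0\), and assume one of the following.
\begin{enumerate}
\item[(i)] The reflected method is run with \(\xi=1+\rho r/\Delta\), and \(\frac1N\sum_s\|y_s-x^\star\|^2\le r^2\).
\item[(ii)] The doubling method is run, and \(\frac1N\sum_s\|y_s-x^\star\|\le r\).
\end{enumerate}
Then \(\|x_N-x^\star\|\le\eps\,T_N(1+\rho r/\Delta)\,\|x_0-x^\star\|\).
\end{corollary}

\section{Random drift of finite variance}
\label{sec:random}

Let \((\mathcal G_s)\) be a filtration and let \(E_s\) be \(\mathcal G_{s+1}\)-measurable, with
\[
\E[E_s\mid\mathcal G_s]=0,
\qquad
\E[E_s^\top E_s\mid\mathcal G_s]\preceq\sigma^2I .
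\]
By \eqref{eq:duhamel}, \(\E\,\TT_\RR=p_N^\star(H)\) for every \(\RR\in\CN\). Realizations therefore differ in mean square only through the variance
\[
V_N(\RR;\sigma):=\sup\ \E\bigl\|(\TT_\RR-p_N^\star(H))e\bigr\|^2 .
\]
The supremum runs over \(X\), \(H\), deterministic unit vectors \(e\), and all such drifts. The function \(\psi(\gamma)=\sinh^3\gamma/\cosh\gamma\) is an increasing bijection of \((0,\infty)\).

\begin{theorem}[Least terminal variance]\label{thm:random}
Let \(N\ge1\) and \(\sigma>0\), and define \(\gamma\) by \(\psi(\gamma)=(2\sigma/\Delta)^2\). Every \(\RR\in\CN\) satisfies
\[
V_N(\RR;\sigma)\ge(\eps)^2\,\psi(N\gamma),
\]
already for \(X=\R\), \(H=\mu\), and independent \(E_s=\pm\sigma\) with equal probabilities. The classical Chebyshev recurrence, whose basis is \(P_s=T_s\), satisfies
\[
V_N(\RR;\sigma)\le\tfrac32(\eps)^2\,\psi(N\gamma).
\]
\end{theorem}

As \(\sigma\to0\), the lower bound is asymptotic to \((2N^{3/2}\eps\sigma/\Delta)^2\), which recovers the constant \(2\). For fixed \(\sigma\), it shows that no realization has a better exponential rate than the classical one.

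\begin{corollary}[Mean-square rate and threshold]\label{cor:threshold}
Fix \(\mu\), \(L\) and \(\sigma>0\). Let \(M_N\) be the infimum over \(\CN\) of the worst-case value of \(\E\|x_N-x^\star\|^2\) for \(\|x_0-x^\star\|=1\). Then
\[
\lim_{N\to\infty}\frac{\log M_N}{2N}=\gamma-\operatorname{arccosh}\eta,
\qquad\text{and}\qquad
M_N\to0\iff\sigma^2<\frac{2(L\mu)^{3/2}}{L+\mu}.
\]
\end{corollary}

\section*{Conclusion}

At every even horizon, a Chebyshev-exact method can be arranged so that drift of root mean square \(\delta\) does no more harm than a static shift by \(\delta\), and no method does better. Three vectors suffice to come within the factor \(\sqrt{1+1/(2N)}\) in \(\delta\), at all horizons at once. Attaining the static bound at all drift levels singles out the dyadic horizons and the doubling method. Under centered random drift, the choice of realization can improve the worst-case variance of the classical recurrence by at most the factor \(3/2\).

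We have not determined the exact minimax response for odd \(N\), where \eqref{eq:known} shows that a parity correction is present already at first order. We have also not determined the exact constant in Theorem~\ref{thm:random}.

\appendix

\section{Proofs for Section~\ref{sec:setting}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take \(X=\R\), \(H=\mu\) and \(E_s=-\delta\). Exactness is a polynomial identity, so every \(\RR\in\CN\) has
\[
\TT_\RR=p_N^\star(\mu-\delta)=\eps+\Lambda_N(\delta),
\qquad p_N^\star(H)=\eps .
\]
This proves the lower bounds. For the general upper bound, apply Theorem~\ref{thm:anchored} with \(\delta'=\delta\sqrt{1+1/(2N)}\) in place of \(\delta\); then \(N^2\delta'^2/(N+\frac12)=N\delta^2\). The even case is Theorem~\ref{thm:reflected}. The upper bounds for \(\|\TT_\RR\|\) follow from \(\|p_N^\star(H)\|\le\eps\).
\end{proof}

\section{Proofs for Section~\ref{sec:bases}}

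\begin{proof}[Proof of Lemma~\ref{lem:bases}]
By induction on the degree, \(\yy(P)-P(\eta)x_0\) is a fixed linear combination of the first \(\deg P\) gradients. Hence \eqref{eq:method} is a realization. Under drift, the same induction gives
\[
\yy(P)=P(\eta)x^\star+\YY(P)(x_0-x^\star).
\]
Without drift \(\YY(P)=P(Z)\), so the realization lies in \(\CN\).

Conversely, let \(\RR\in\CN\). For \(0\le s\le N\) define
\[
P_s=1-\frac\Delta2(\eta-z)\sum_{j<s}a_{sj}P_j .
\]
These polynomials describe the errors of the queries and of the output on a fixed Hessian, so \(P_N=\eps T_N\). We have \(P_s(\eta)=1\) and \(\deg P_s\le s\). Also \(\deg P_s=s\ge1\) forces \(\deg P_{s-1}=s-1\), so all degrees are exact. By \eqref{eq:method}, \(\yy((\eta-z)P_j)=\frac2\Delta\nabla f(y_j)\). Applying \(\yy\) to the last display therefore recovers \(\RR\). Finally, any basis for \(\RR\) has \(P_s/P_s(\eta)\) as the fixed-Hessian error polynomial of \(y_s\), which gives uniqueness.
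\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Both sides of \eqref{eq:duhamel} are linear in \(P\), and they agree on constants. Suppose they agree on \(P=\sum_sr_sP_s\), where \(\deg P<N\). The definitions give
\[
\YY(zP)=Z\,\Y Y(P)+\sum_sr_sF_s\YY(P_s),
\qquad
D_s(zP)=z\,D_sP+r_s ,
\]
so they agree on \(zP\). This proves \eqref{eq:duhamel} by induction. For \(P=T_N\), the part that is linear in the drift is \(\sum_sQ_s(Z)F_sP_s(Z)\). This gives the kernel. Taking \(Z\) to be an arbitrary scalar gives the derivative in \eqref{eq:det}.

The matrix \(A\) has \(A_{sj}=0\) for \(j>s+1\), and \(A_{s,s+1}\ne0\). Only its last row involves a reduction:
\[
zP_{N-1}=\sum_jA_{N-1,j}P_j+aT_N,\qquad a\ne0 .
\]
In the scalar case, the vector \(\pi=(\YY(P_s))_s\) therefore satisfies \((\diag(z_s)-A)\pi=a\FF\,e_{N-1}\). Multiply by the adjugate and read coordinate \(0\). The relevant minor is triangular, so
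\[
P_0\det(\diag(z_s)-A)=a\FF\prod_{s\le N-2}A_{s,s+1}.
\]
Thus \(\FF\) is a constant multiple of the determinant. The constant is \(2^{N-1}\) because \(\FF(z,\ldots,z)=T_N(z)\).

For \eqref{eq:dual}, expand both sides of
\[
(z-\zeta)\sum_sQ_s(z)P_s(\zeta)=T_N(z)-T_N(\zeta)
\]
in the basis \(P_0(\zeta),\ldots,P_{N-1}(\zeta),T_N(\zeta)\), and compare the coefficients of \(P_j(\zeta)\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:majorant}]
Every \(P\in\CC\) satisfies \(|P|\le P(1)\) on \([-1,1]\), so \(\|P(Z)\|\le P(1)\). By linearity, \(D_sP\in\CC\) whenever \(P\in\CC\) and \(\deg P\le N\).

Let \(\YY_+\) denote \(\YY\) for the scalar data \(Z=1\), \(F_s=d_s\). We claim that, for every such \(P\), the polynomial \(\YY_+(P)\) has nonnegative coefficients in the \(d_s\), and
\[
\|\YY(P)-P(Z)\|\le\YY_+(P)-P(1).
\]
Assume this for all lower degrees. Then \(\|\YY(P_s)\|\le\YY_+(P_s)\) for \(s<\deg P\). By \eqref{eq:duhamel},
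\[
\|\YY(P)-P(Z)\|\le\sum_{s<\deg P}(D_sP)(1)\,d_s\,\YY_+(P_s)=\YY_+(P)-P(1).
\]
The last equality also gives the nonnegativity of the coefficients. Now take \(P=T_N\). The formula for \(A_N\) holds because all \(P_s\) and \(Q_s\) lie in \(\CC\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Put \(G=\diag(z_s)^{-1}W\). Entrywise \(0\le G\le W\), so \(G\) has spectral radius less than one. Hence
\[
\det(\diag(z_s)-W)=\exp\Bigl(\sum_s\log z_s-\sum_{k\ge1}\frac{\tr G^k}{k}\Bigr).
\]
Each \(\tr G^k\) is a nonnegative combination of monomials \(\prod_sz_s^{-k_s}\) with \(k_s\ge0\). Such a monomial is the exponential of a convex function, so it is convex. The exponent is therefore concave.
\end{proof}

\section{Proofs for Section~\ref{sec:anchored}}
\label{app:anchored}

We use the classical identity
\begin{equation}\label{eq:bezout}
\frac{T_t(z)-T_t(\zeta)}{z-\zeta}=U_{t-1}(z)+2\sum_{j=1}^{t-1}U_{t-1-j}(z)\,T_j(\zeta).
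\end{equation}
Both sides satisfy \(B_{t+1}=2zB_t-B_{t-1}+2T_t(\zeta)\) with \(B_0=0\) and \(B_1=1\). Also \(U_k-U_{k-2}\) equals \(2T_k\) for \(k\ge1\) and \(1\) for \(k=0\). Consequently
\begin{equation}\label{eq:cone}
aU_k-bU_{k-2}\in\CC\qquad\text{whenever } a\ge b\ge0 .
\end{equation}

\begin{lemma}[The anchored basis]\label{lem:anchored}
Let \(N\ge1\) and \(\xi\ge1\). The anchored basis is positive, and its matrix \(A\) is entrywise nonnegative. For \(1\le t\le N\),
\begin{equation}\label{eq:anchoredD}
D_0T_t=U_{t-1},
\qquad
D_sT_t=\frac{2U_{t-1-s}}{u_s}-\frac{2U_{t-3-s}}{u_{s+2}}\quad(1\le s<t).
\end{equation}
The numbers \(w_s:=Q_s(\xi)P_s(\xi)/u_N\) satisfy \(w_s=1\) for even \(s\le N-2\), and
\[
\sum_{s<N}w_s=N,\qquad \sum_{s<N}w_s^2\le N+\tfrac12 .
\]
\end{lemma}

\begin{proof}
\emph{Positivity.} Clearly \(S_s\in\CC\). Substituting \(T_j=(S_j-S_{j-2})/u_j\) in \eqref{eq:bezout} gives \eqref{eq:anchoredD}. These polynomials lie in \(\CC\) by \eqref{eq:cone}.

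\emph{The matrix.} Use \(2zT_j=T_{j+1}+T_{j-1}\), together with \(u_{j-1}+u_{j+1}=2\xi u_j\), \(u_0=0\) and \(u_1=1\). For \(s\ge1\) this gives
\begin{equation}\label{eq:Srec}
2zS_s=u_sT_{s+1}+2\xi S_{s-1}+\chi_s
=\frac{u_s}{u_{s+1}}S_{s+1}+\frac{u_{s+2}}{u_{s+1}}S_{s-1}+\chi_s .
\end{equation}
The second form gives rows \(1,\ldots,N-2\) of \(A\), and the first gives row \(N-1\). Row \(0\) comes from \(zP_0=T_1=S_1\). All entries are nonnegative.

\emph{The products.} For \(\xi=\cosh\beta\) we have \(u_j=\sinh(j\beta)/\sinh\beta\), with the limiting value \(j\) at \(\beta=0\). The addition formulas give
\[
u_{s+2}-u_{s-2}=2u_2T_s(\xi)\quad(s\ge2),
\qquad
u_{a+2}u_{s+2}-u_au_s=u_2u_{a+s+2}\quad(a,s\ge0).
\]
Starting from \(s=0\) and \(s=1\), the first identity shows by induction that
\[
2u_2S_s(\xi)=u_su_{s+2}+\chi_s .
\]
The second, with \(a=N-s-2\), gives \(Q_s(\xi)=2u_2u_N/(u_su_{s+2})\) for \(1\le s\le N-2\). Also \(Q_0(\xi)=u_N\). Hence, for \(s\le N-2\),
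\[
w_s=1\quad(s\text{ even}),
\qquad
0\le w_s-1=\frac1{u_su_{s+2}}\le\frac1{s(s+2)}\quad(s\text{ odd}).
\]
Since \(\sum_sQ_sP_s=T_N'=NU_{N-1}\), we have \(\sum_sw_s=N\). The excesses at odd \(s\le N-2\) are each at most \(\frac13\), and their sum is at most \(\frac12\). Therefore \(|w_{N-1}-1|\le\frac12\), and
\[
\sum_sw_s^2=N+\sum_s(w_s-1)^2\le N+\tfrac16+\tfrac14<N+\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchored}]
Apply \(\yy\) to the first form of \eqref{eq:Srec} and to \(S_{s+1}=S_{s-1}+u_{s+1}T_{s+1}\). With \(\yy(T_s)=c_sx_s\) and \(\yy(S_s)=b_sy_s\), the result is \eqref{eq:anchored}. Lemma~\ref{lem:bases} then gives exactness at every \(N\).

Put \(d_s=2\|E_s\|/\Delta\). By Lemma~\ref{lem:anchored}, Lemma~\ref{lem:concave} and \eqref{eq:det}, the function \(\log\FF\) is concave on \([1,\infty)^N\). Its tangent plane at \((\xi,\ldots,\xi)\) gives
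\[
\log\FF(1+d_0,\ldots,1+d_{N-1})
\le\log T_N(\xi)+\frac{u_N}{T_N(\xi)}\Bigl(\sum_sw_sd_s-N(\xi-1)\Bigr).
\]
Under the stated budget,
\[
\sum_sw_sd_s\le\bigl(N+\tfrac12\bigr)^{1/2}\Bigl(\sum_sd_s^2\Bigr)^{1/2}\le N(\xi-1).
\]
Thus \(\FF\le T_N(\xi)\), and Proposition~\ref{prop:majorant} gives the drift bound. For \(\xi=1\) we have \(u_N=N\), and the same proposition gives \(A_N=\frac2\Delta\eps N(\sum_sw_s^2)^{1/2}\).
\end{proof}

\section{Proofs for Section~\ref{sec:reflected}}

\begin{proof}[Proof of Theorem~\ref{thm:reflected}]
A hat marks the objects of the anchored basis with the same \(N\) and \(\xi\). By \eqref{eq:anchoredD}, definition \eqref{eq:reflected} says that
\[
P_r=\widehat P_r,\qquad P_{N-1-r}=\widehat Q_r\qquad(r=0,2,\ldots,N-2).
\]
In particular, each \(P_s\) lies in \(\CC\), has degree \(s\), and has the parity of \(s\). Hence \(P_s(\eta)>0\).

\medskip\noindent\emph{1) Positivity and products.}
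The part of \eqref{eq:bezout} that is even in \(\zeta\) expands in the even queries alone. So \(D_sT_t\) is given by \eqref{eq:anchoredD} for even \(s\).

In the odd part, substitute \(2T_j=U_j-U_{j-2}\) and sum by parts. It becomes
\[
\sum_{j<t,\ j\text{ odd}}\bigl(U_{t-1-j}(z)-U_{t-3-j}(z)\bigr)U_j(\zeta).
\]
Definition \eqref{eq:reflected} telescopes to
\[
U_j=\frac{u_{N-1-j}}2\sum_{s\le j,\ s\text{ odd}}P_s\quad(j\text{ odd},\ j\le N-3),
\qquad U_{N-1}=P_{N-1}.
\]
These coefficients are nonnegative. By \eqref{eq:cone}, \(D_sT_t\in\CC\) for odd \(s\) as well, so the basis is positive.

For \(t=N\), the same formulas give \(Q_{N-1}=1\), and \(Q_s=S_{N-1-s}\) for odd \(s\le N-3\). Thus \(Q_r=\widehat Q_r\) and \(Q_{N-1-r}=\widehat P_r\) for even \(r\). Lemma~\ref{lem:anchored} now gives \(Q_s(\xi)P_s(\xi)=u_N=U_{N-1}(\xi)\) for every \(s\).

\medskip\noindent\emph{2) The parity blocks of \(A^2\).}
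Since \(T_N\) is even, multiplication by \(z\) modulo \(T_N\) exchanges the two parities. Listing the even indices first,
\[
A=\begin{pmatrix}0&B\\ C&0\end{pmatrix},
\qquad
A^2=\begin{pmatrix}BC&0\\0&CB\end{pmatrix},
\]
with blocks of size \(N/2\).

The block \(BC\) represents multiplication by \(z^2\) modulo \(T_N\) in the even queries. It therefore equals the even block of \(\widehat A^{\,2}\), which is nonnegative by Lemma~\ref{lem:anchored}.

The block \(CB\) represents the same multiplication in the polynomials \(\widehat Q_r\), \(r\) even. By \eqref{eq:dual},
\[
z^2\widehat Q_r\equiv\sum_{r'\text{ even}}(\widehat A^{\,2})_{r'r}\,\widehat Q_{r'}\pmod{T_N}.
\]
Hence \(CB\) is nonnegative too. Both blocks have spectral radius less than one.

\medskip\noindent\emph{3) One parity at a time.}
Write \(\FF(\mathbf a;\mathbf b)\) when the even variables are \(\mathbf a\) and the odd variables are \(\mathbf b\). Taking Schur complements in \eqref{eq:det} gives
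\[
\FF(\mathbf a;\xi\mathbf 1)=2^{N-1}\det(\xi\diag\mathbf a-BC),
\qquad
\FF(\xi\mathbf 1;\mathbf b)=2^{N-1}\det(\xi\diag\mathbf b-CB).
\]
By Lemma~\ref{lem:concave}, both functions are log-concave on \([1,\infty)^{N/2}\). By Step~1, every partial derivative of their logarithms at \(\xi\mathbf 1\) equals \(\theta:=u_N/T_N(\xi)>0\). Multiplying the two tangent inequalities, we obtain
\begin{equation}\label{eq:tangent}
\FF(\mathbf a;\xi\mathbf 1)\,\FF(\xi\mathbf 1;\mathbf b)
\le T_N(\xi)^2\exp\Bigl(\theta\Bigl(\sum_{s\text{ even}}a_s+\sum_{s\text{ odd}}b_s-N\xi\Bigr)\Bigr).
\end{equation}

\medskip\noindent\emph{4) Joining the parities.}
Put \(d=\xi-1>0\) and \(d_s=2\|E_s\|/\Delta\), so that the budget reads \(\sum_sd_s^2\le Nd^2\). By Proposition~\ref{prop:majorant},
\[
\FF(1+d_0,\ldots,1+d_{N-1})=\sum_{I,J}c_{IJ}\prod_{s\in I\cup J}d_s,
\qquad c_{IJ}\ge0,
\]
where \(I\) runs over sets of even indices and \(J\) over sets of odd indices. Each monomial factors as
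\[
\prod_{s\in I\cup J}d_s
=\Bigl(d^{|J|}\prod_{s\in I}\frac{d_s^2}{d}\Bigr)^{1/2}
\Bigl(d^{|I|}\prod_{s\in J}\frac{d_s^2}{d}\Bigr)^{1/2}.
\]
Set \(a_s=1+d_s^2/d\) for even \(s\) and \(b_s=1+d_s^2/d\) for odd \(s\). The Cauchy--Schwarz inequality and \eqref{eq:tangent} give
\[
\begin{aligned}
\FF(1+d_0,\ldots,1+d_{N-1})^2
&\le\FF(\mathbf a;\xi\mathbf 1)\,\FF(\xi\mathbf 1;\mathbf b)\\
&\le T_N(\xi)^2\exp\Bigl(\frac\theta d\Bigl(\sum_sd_s^2-Nd^2\Bigr)\Bigr)
\le T_N(\xi)^2 .
\end{aligned}
\]
Proposition~\ref{prop:majorant} yields \(R_N(\RR;\delta)\le\Lambda_N(\delta)\). The static shift gives equality.

\medskip\noindent\emph{5) Memory.}
Before call \(s\), store the images under \(\yy\) of
\[
T_s,\quad S_s,\quad U_s,\quad T_{s-1},\quad S_{s-1},\quad U_{s-1},
\]
omitting negative indices. The query \(P_s\) is a combination of the first three, because \(U_{s-2}=U_s-2T_s\) for \(s\ge1\).

The polynomial \(zP_s\) is a nonzero multiple of \(T_{s+1}\) plus a combination of the last three. For \(s=0\) this is immediate, and for even \(s\ge2\) it is \eqref{eq:Srec}. For odd \(s\) it follows from
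\[
zU_s=T_{s+1}+U_{s-1},\qquad zU_{s-2}=U_{s-1}-T_{s-1}.
\]
Call \(s\) therefore determines \(\yy(T_{s+1})\). The state is then updated by \(S_{s+1}=S_{s-1}+u_{s+1}T_{s+1}\) and \(U_{s+1}=U_{s-1}+2T_{s+1}\).
\end{proof}

\section{Proofs for Section~\ref{sec:doubling}}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
A dyadic block is a set \(J=\{a,\ldots,a+m-1\}\subseteq\{0,\ldots,N-1\}\), where \(m\) is a power of two dividing \(a\). Define \(\Theta_{\{s\}}=Z+F_s\). For a block with first half \(J'\) and second half \(J''\), define
\[
\Theta_J=2\Theta_{J''}\Theta_{J'}-I .
\]
If \(2m\) divides \(a\), then \(P_{a+m}=T_mP_a\) and \(T_{2m}P_a=2T_mP_{a+m}-P_a\). Induction on \(m\) gives \(\YY(T_mP_a)=\Theta_J\YY(P_a)\). In particular \(\YY(T_N)=\Theta_{\{0,\ldots,N-1\}}\). At call \(s\), this recursion needs only the vectors \(\yy(P_a)\) for the first indices \(a\) of the \(k+1\) blocks containing \(s\).

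Let \(\xi_J\) be the mean of \(1+\|F_s\|\) over \(J\). We claim that
\[
\|\Theta_J-T_m(Z)\|\le T_m(\xi_J)-1,\qquad m=|J| .
\]
This is clear for \(m=1\). Suppose it holds for the two halves of a block of size \(2m\). Expand \(\Theta_{J''}\Theta_{J'}\) around \(T_m(Z)^2\) and use \(\|T_m(Z)\|\le1\). This gives
\[
\|\Theta_J-T_{2m}(Z)\|\le2T_m(\xi_{J'})T_m(\xi_{J''})-2\le2T_m(\xi_J)^2-2=T_{2m}(\xi_J)-1 .
\]
The second inequality holds because \(T_m\) has all its zeros in \((-1,1)\), and so is log-concave on \([1,\infty)\). The full block gives the drift bound. The last assertion follows because the mean is at most the root mean square, with equality for the static shift.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Choose a monic query basis for \(\RR\), so that \(A_{s,s+1}=1\).

\medskip\noindent\emph{1) Constant diagonals.}
Suppose \(R_N(\RR;\delta)=\Lambda_N(\delta)\), and put \(\xi=1+2\delta/\Delta\). Testing scalar drift at \(H=\mu\) shows that \((\xi,\ldots,\xi)\) maximizes \(\FF\) on the sphere \(\sum_s(z_s-1)^2=N(\xi-1)^2\). By \eqref{eq:det}, \(Q_s(\xi)P_s(\xi)\) is then independent of \(s\).

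The polynomials \(Q_sP_s\) have degree at most \(N-1\) and agree at \(N\) points, so they coincide. By \eqref{eq:det}, \(Q_sP_s/T_N\) is the \(s\)-th diagonal entry of \((zI-A)^{-1}\). Expanding at infinity gives
\begin{equation}\label{eq:walk}
(A^k)_{ss}=\tfrac1N\tr A^k=:\mathsf m_k(N)\qquad(k\ge1,\ 0\le s<N).
\end{equation}

Here \(\mathsf m_k(N)\) is the mean \(k\)-th power of the zeros of \(T_N\). By Gauss--Chebyshev quadrature, it equals the \(k\)-th moment of the arcsine law for \(k<2N\). Hence, for \(N\ge2m\), the difference \(\mathsf m_k(N)-\mathsf m_k(m)\) vanishes when \(k<2m\). When \(k=2m\), it is a number \(\kappa_m\) independent of \(N\). This number is nonzero, because \(T_m^2\) has positive arcsine mean and vanishes at the zeros of \(T_m\).

\medskip\noindent\emph{2) One subdiagonal at a time.}
Let \(A^{(k)}\) be \(A\) with all entries \(A_{ij}\), \(i-j\ge k\), replaced by zero. Regard \((A^k)_{ss}\) as a sum over closed walks of length \(k\). Each step rises by at most one, so such a walk never falls by \(k\) or more in one step. If it falls by \(k-1\), all its other steps rise. For \(2\le k\le N\) we obtain
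\begin{equation}\label{eq:window}
(A^k)_{ss}=\bigl((A^{(k-1)})^k\bigr)_{ss}+\sum_{j=s-k+1}^{s}\alpha_j ,
\end{equation}
where \(\alpha_j=A_{j+k-1,j}\) for \(0\le j\le N-k\), and \(\alpha_j=0\) otherwise.

Suppose the last sum equals a constant \(\kappa\) for \(0\le s<N\). Then \(\alpha_0=\kappa\), and \(\alpha_s=\alpha_{s-k}\) for \(1\le s<N\). So for \(0\le j<N\), we have \(\alpha_j=\kappa\) if \(k\) divides \(j\), and \(\alpha_j=0\) otherwise. If \(\kappa\ne0\), the vanishing of \(\alpha_j\) for \(j>N-k\) forces \(k\) to divide \(N\).

\medskip\noindent\emph{3) Induction.}
For \(m\) a power of two, let \(B_m\) be the matrix of the monic doubling basis at horizon \(m\). By Theorem~\ref{thm:doubling} and Step~1, it satisfies \eqref{eq:walk} with \(N=m\).

We prove the following for every \(N\ge m\) and every monic basis satisfying \eqref{eq:walk}: \(m\) divides \(N\), and \(A^{(m)}\) is block upper triangular with all diagonal blocks equal to \(B_m\). For \(m=1\), this is \eqref{eq:walk} with \(k=1\).

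Assume the statement for \(m\), and let \(N\ge2m\). Every diagonal entry of \((A^{(m)})^k\) equals \(\mathsf m_k(m)\). Apply \eqref{eq:window} successively for \(m<k<2m\). Each time \(\kappa=0\), so \(A^{(2m-1)}=A^{(m)}\). For \(k=2m\) we get \(\kappa=\kappa_m\ne0\), so \(2m\) divides \(N\).

It follows that \(A^{(2m)}\) is block upper triangular. Each diagonal block consists of two copies of \(B_m\), the superdiagonal entry \(1\) between them, and the lower left entry \(\kappa_m\). The same argument applies to \(A=B_{2m}\), so this block is \(B_{2m}\). The induction is complete.

Let \(m\) be the largest power of two not exceeding \(N\). Then \(m\) divides \(N\) and \(N<2m\). Hence \(N=m\) and \(A=B_N\). The matrix \(A\) determines the monic basis, and therefore the realization.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lipschitz}]
Put \(H=\nabla^2f(x^\star)\). Then \(\nabla f(y_s)=(H+E_s)(y_s-x^\star)\), where
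\[
E_s=\int_0^1\bigl(\nabla^2f(x^\star+t(y_s-x^\star))-H\bigr)\,dt,
\qquad
\|E_s\|\le\frac\rho2\|y_s-x^\star\| .
\]
Apply Theorem~\ref{thm:reflected} or Theorem~\ref{thm:doubling} with \(\delta=\rho r/2\), and add \(\|p_N^\star(H)\|\le\eps\).
\end{proof}

\section{Proofs for Section~\ref{sec:random}}

Throughout this appendix \(\varsigma:=2\sigma/\Delta\), so that \(\psi(\gamma)=\varsigma^2\).

\subsection{The lower bound}

We use Schur's inequality \cite{Schur}: the eigenvalues \(\lambda_j\) of a complex square matrix \(M\), counted with multiplicity, satisfy \(\sum_j|\lambda_j|^2\le\|M\|_\HS^2\).

\begin{proof}[Proof of Theorem~\ref{thm:random}, lower bound]
Take \(X=\R\), \(Z=1\) and \(F_s=\varsigma r_s\), where the \(r_s\) are independent uniform signs.

\medskip\noindent\emph{1) Normalization.}
The random variable \(\pi_s=\YY(P_s)\) is multilinear in \(r_0,\ldots,r_{s-1}\). Its top coefficient is nonzero because \(\deg P_s=s\). We may therefore rescale the basis so that \(\E\pi_s^2=1\). The variables \(1,r_0\pi_0,\ldots,r_{N-1}\pi_{N-1}\) are then orthonormal.

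Define real vectors \(p,q\) and a real strictly lower triangular matrix \(G\) by
\[
p_s=P_s(1),\qquad q_s=\varsigma Q_s(1),\qquad G_{sj}=\varsigma(D_jP_s)(1).
\]
By \eqref{eq:duhamel},
\[
\pi_s=p_s+\sum_{j<s}G_{sj}r_j\pi_j,
\qquad
\YY(T_N)=1+\sum_sq_sr_s\pi_s .
\]
Taking second moments gives
\[
\|p\|^2+\|G\|_\HS^2=N,
\qquad
\E(\YY(T_N)-1)^2=\|q\|^2=:\nu^2 .
\]
Here \(\nu>0\), since \(q^\top p=\varsigma T_N'(1)\ne0\). We must show that \(\nu^2\ge\psi(N\gamma)\).

\medskip\noindent\emph{2) A matrix with known spectrum.}
Apply \eqref{eq:duhamel} to the constant drift \(F_s=\varsigma u\). This gives the polynomial identity
\[
T_N(1+\varsigma u)=1+u\,q^\top(I-uG)^{-1}p .
\]
Set \(M=G+pq^\top/(i\nu)\). The first term is real and the second is imaginary, so
\[
\|M\|_\HS^2=\|G\|_\HS^2+\|p\|^2=N .
\]
Since \(\det(I-uG)=1\), the determinant formula for a rank-one update gives
\[
\det(I-uM)=1-\frac{T_N(1+\varsigma u)-1}{i\nu}.
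\]
The eigenvalues of \(M\) are thus \(\varsigma/(z_j-1)\), where \(z_1,\ldots,z_N\) are the roots of \(T_N(z)=1+i\nu\). Schur's inequality yields
\begin{equation}\label{eq:schur}
\varsigma^2\sum_{j=1}^N\frac1{|z_j-1|^2}\le N .
\end{equation}

\medskip\noindent\emph{3) Evaluation of the sum.}
Define \(b>0\) by \(\nu=\sinh b\,\tanh b\), and define \(a\in(0,\pi/2)\) by \(\cos a=1/\cosh b\). Then \(1+i\nu=\cos(a-ib)\). With \(\beta=b/N\) and \(\alpha_j=(a+2\pi j)/N\), the roots are \(z_j=\cos(\alpha_j-i\beta)\), and
\[
|z_j-1|=2\Bigl|\sin\frac{\alpha_j-i\beta}2\Bigr|^2=\cosh\beta-\cos\alpha_j .
\]
The numbers \(\cos\alpha_j\) are the \(N\) roots of \(T_N-\cos a\). The sum in \eqref{eq:schur} therefore equals \(-(\log(T_N-\cos a))''\) at \(\cosh\beta\). At that point,
\[
T_N-\cos a=\frac{\sinh^2b}{\cosh b},
\qquad
T_N'=\frac{N\sinh b}{\sinh\beta},
\qquad
T_N''=\frac{N^2\cosh b-N\sinh b\,\coth\beta}{\sinh^2\beta}.
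\]
The terms containing \(N^2\) cancel, and
\[
\sum_j\frac1{|z_j-1|^2}
=\frac{T_N'^{\,2}}{(T_N-\cos a)^2}-\frac{T_N''}{T_N-\cos a}
=\frac{N}{\psi(\beta)\tanh b}.
\]
We have shown that
\begin{equation}\label{eq:pair}
\psi(\gamma)\le\psi(\beta)\tanh b,
\qquad
\nu^2=\psi(N\beta)\tanh b .
\end{equation}
In particular \(\gamma<\beta\).

\medskip\noindent\emph{4) Monotonicity.}
With \(x=2\beta\), we have \(\beta\psi'(\beta)/\psi(\beta)=x(\cosh x+2)/\sinh x\). The derivative of the right side, multiplied by \(\sinh^2x\), is
\[
\tfrac12\sinh2x+2\sinh x-x-2x\cosh x=\sum_{k\ge1}\frac{4^k-4k}{(2k+1)!}\,x^{2k+1}\ge0 .
\]
So \(\beta\psi'(\beta)/\psi(\beta)\) is nondecreasing, and hence so is \(\psi(N\beta)/\psi(\beta)\). By \eqref{eq:pair},
\[
\nu^2=\frac{\psi(N\beta)}{\psi(\beta)}\,\psi(\beta)\tanh b
\ge\frac{\psi(N\gamma)}{\psi(\gamma)}\,\psi(\gamma)=\psi(N\gamma).\qedhere
\]
\end{proof}

\subsection{The upper bound and the threshold}

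\begin{proof}[Proof of Theorem~\ref{thm:random}, upper bound]
Let \(P_s=T_s\), and let \(e\) be a unit vector.

\medskip\noindent\emph{1) A scalar recursion.}
The polynomials \(D_sT_t\) are read off from \eqref{eq:bezout}. In \eqref{eq:duhamel}, the vectors \(F_s\YY(T_s)e\) are martingale differences, so all cross terms have mean zero. We also have \(\|T_s(Z)\|\le1\) and \(\|U_k(Z)\|\le k+1\). By induction, \(\E\|(\YY(T_t)-T_t(Z))e\|^2\le v_t\), where
\[
v_t:=\varsigma^2\Bigl(t^2+4\sum_{s=1}^{t-1}(t-s)^2(1+v_s)\Bigr).
\]
Thus \(v_0=0\), \(v_1=\varsigma^2\) and \(v_2=8\varsigma^2+4\varsigma^4\).

Let \(\nabla\) denote the backward difference, and put
\[
(\mathcal L\phi)_t:=\nabla^3\phi_t-4\varsigma^2(\phi_{t-1}+\phi_{t-2}).
\]
The third difference of \(\max(t,0)^2\) is \(1\) at \(t=1,2\) and zero elsewhere. Hence \((\mathcal Lv)_t=8\varsigma^2\) for \(t\ge3\).

\medskip\noindent\emph{2) A supersolution.}
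Let \(\phi_t=\psi(t\gamma)=\frac12\sinh(2t\gamma)-\tanh(t\gamma)\). We claim that
\begin{equation}\label{eq:super}
(\mathcal L\phi)_t\ge\tfrac{16}3\varsigma^2\qquad(t\ge3).
\end{equation}
Put \(c=\cosh\gamma\) and \(\omega=(2t-3)\gamma\), so that \(\sinh^3\gamma=\varsigma^2c\). The addition formulas give
\begin{gather*}
\mathcal L\bigl(\tfrac12\sinh2t\gamma\bigr)=4\varsigma^2c\,e^{-\omega},
\qquad
\tanh((t-1)\gamma)+\tanh((t-2)\gamma)=\frac{2\sinh\omega}{\cosh\omega+c},\\
\nabla^3\tanh(t\gamma)=\frac{8\varsigma^2c\,(\cosh\omega-2c)}{(\cosh\omega+c)(\cosh\omega+\cosh3\gamma)} .
\end{gather*}
Set \(y=\cosh\omega/c\), \(h=e^\omega/c\) and \(k=\cosh(3\gamma)/c\). Since \(\omega\ge3\gamma\), we have \(1\le k\le y\). In these variables,
\[
\frac{(\mathcal L\phi)_t}{\varsigma^2}=\frac4h+\frac{8(h-y)}{y+1}+\frac{8(2-y)}{(y+1)(y+k)} .
\]
The sum of the first two terms increases with \(h\) for \(h\ge y\). Moreover \(h=y+\sqrt{y^2-c^{-2}}\ge y+\sqrt{y^2-1}\). With \(\tau=\sqrt{(y-1)/(y+1)}\), that sum is therefore at least
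\[
4\,\frac{1-\tau}{1+\tau}+8\tau=4+\frac{8\tau^2}{1+\tau}.
\]
If \(y\ge2\), use \(\tau\le1\) and \(k\ge1\):
\[
\frac{(\mathcal L\phi)_t}{\varsigma^2}\ge4+\frac{4(y-1)}{y+1}-\frac{8(y-2)}{(y+1)^2}
=\frac{16}3+\frac{8(y-2)^2}{3(y+1)^2}.
\]
If \(y\le2\), use \(\tau\le3/5\) and \(k\le y\):
\[
\frac{(\mathcal L\phi)_t}{\varsigma^2}\ge4+\frac{5(y-1)}{y+1}+\frac{4(2-y)}{y(y+1)}
=\frac{16}3+\frac{11y^2-31y+24}{3y(y+1)} .
\]
The last quadratic has negative discriminant. This proves \eqref{eq:super}.

\medskip\noindent\emph{3) Comparison.}
Put \(g_t=\frac32\phi_t-v_t\). Then \(g_0=0\) and \(g_1=\varsigma^2/2\). Using \(\varsigma^2\le c^2-1\), we find
\[
\frac{g_2}{\varsigma^2}=\frac{12c^4}{2c^2-1}-8-4\varsigma^2\ge(6c^2+3)-(4c^2+4)\ge1 .
\]
So \(g_1\), \(g_2\), \(\nabla g_2\) and \(\nabla^2g_2\) are nonnegative. By \eqref{eq:super}, \(\nabla^3g_t\ge4\varsigma^2(g_{t-1}+g_{t-2})\) for \(t\ge3\). By induction, \(\nabla^2g_t\), \(\nabla g_t\) and \(g_t\) stay nonnegative. Hence \(v_N\le\frac32\psi(N\gamma)\).
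\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The squared norm of the mean error is at most \((\eps)^2\), with equality in the example used for the lower bound. Theorem~\ref{thm:random} therefore gives
\[
(\eps)^2\bigl(1+\psi(N\gamma)\bigr)\le M_N\le(\eps)^2\bigl(1+\tfrac32\psi(N\gamma)\bigr).
\]
With \(\alpha=\operatorname{arccosh}\eta\), the left side is asymptotic to \(e^{2N(\gamma-\alpha)}\). This proves the rate, and shows that \(M_N\to0\) exactly when \(\gamma<\alpha\). That condition reads
\[
\frac{4\sigma^2}{\Delta^2}<\psi(\alpha)=\frac{(\eta^2-1)^{3/2}}{\eta}=\frac{8(L\mu)^{3/2}}{\Delta^2(L+\mu)} .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{PT1}
D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}, Chebyshev-exact acceleration under Hessian variation, I: Sine-Jacobi method. arXiv:2606.16671, 2026.

\bibitem{PT2}
D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}, Chebyshev-exact acceleration under Hessian variation, II: Computer-assisted variational lower bound. arXiv:2610.05164, 2026.

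\bibitem{PT3}
D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}, Resolvent-diagonal energy of isospectral Jacobi matrices. arXiv:2611.09050, 2026.

\bibitem{PT4}
D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}, Chebyshev-exact acceleration under gradient variation. arXiv:2612.31611, 2026.

\bibitem{GolubVarga}
G. H. Golub and R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II. Numerische Mathematik 3 (1961), 147--168.

\bibitem{Halpern}
B. Halpern, Fixed points of nonexpanding maps. Bulletin of the American Mathematical Society 73 (1967), 957--961.

\bibitem{KOPR}
J. Kim, A. Ozdaglar, C. Park, and E. K. Ryu, Time-reversed dissipation induces duality between minimizing gradient norm and function value. Advances in Neural Information Processing Systems 36 (2023).

\bibitem{Kingman}
J. F. C. Kingman, A convexity property of positive matrices. Quarterly Journal of Mathematics 12 (1961), 283--284.

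\bibitem{LF}
V. I. Lebedev and S. A. Finogenov, Solution of the parameter ordering problem in Chebyshev iterative methods. USSR Computational Mathematics and Mathematical Physics 13, no.~1, 21--41.

\bibitem{AGZ}
N. Agarwal, S. Goel, and C. Zhang, Acceleration via fractal learning rate schedules. Proceedings of the 38th International Conference on Machine Learning, PMLR 139 (2021), 87--99.

\bibitem{Xu}
P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. R\'e, Accelerated stochastic power iteration. Proceedings of the 21st International Conference on Artificial Intelligence and Statistics, PMLR 84 (2018), 58--67.

\bibitem{Schur}
I. Schur, \"Uber die charakteristischen Wurzeln einer linearen Substitution mit einer Anwendung auf die Theorie der Integralgleichungen. Mathematische Annalen 66 (1909), 488--510.

\end{thebibliography}
\end{document}
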